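\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\XOS}{\mathsf{XOS}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A Short Proof of the $3/13$ Maximin-share Guarantee for\\ Fractionally Subadditive Valuations via Nash Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study maximin-share ($\MMS$) allocations of indivisible goods among equally entitled agents with fractionally subadditive ($\XOS$) valuations. Akrami, Mehlhorn, Seddighin and Shahkarami proved that a $3/13$-$\MMS$ allocation always exists. We give a short, self-contained proof of their theorem: it is enough to hand out the single items that satisfy an agent and then to maximize Nash welfare. The reason is that, if all shares are positive and no item is worth more than a fraction $\delta$ of an agent's share, then every maximum Nash welfare allocation gives her at least a fraction $(1-\delta^2)/4$ of that share. Combined with their rounding step, the argument also gives their randomized guarantee of $1/4$-$\MMS$ ex-ante and $1/8$-$\MMS$ ex-post. Larger constants are known by now; our aim is a simpler proof.
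\end{abstract}

\section{Introduction}

In discrete fair division, a set $\M$ of indivisible items has to be shared among $n$ agents, where agent $i$ assigns a value $v_i(S)$ to each bundle $S\subseteq\M$. A standard benchmark for what she deserves is the \emph{maximin-share} of Budish~\cite{Bud11},
\[
\MMS_i=\max_{(B_1,\dots,B_n)}\ \min_{1\le j\le n}v_i(B_j),
\]
where the maximum ranges over the partitions of $\M$ into $n$ bundles. An allocation is $\alpha$-$\MMS$ if every agent $i$ receives value at least $\alpha\cdot\MMS_i$.

We consider fractionally subadditive ($\XOS$) valuations, that is, maxima of nonnegative additive functions. For this class no factor above $1/2$ is possible~\cite{GHS22}. Akrami, Mehlhorn, Seddighin and Shahkarami~\cite{AMSS23} proved that $3/13$ is always achievable. Table~\ref{tab} places their result among earlier and later ones.

\begin{table}[h]
\centering\small
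\begin{tabular}{|l|c|l|}
\hline
Reference & Guarantee & Objective that is maximized\\
\hline\hline
Ghodsi et al.~\cite{GHS22} & $1/5$ & capped social welfare\\
Akrami et al.~\cite{AMSS23} & $3/13$ & capped social welfare\\
Feige and Grinberg~\cite{FG25} & $4/17$ & capped social welfare\\
Feige and Rashkovits~\cite{FR26} & $1/4$ & sum of price-margins\\
Li and Sun~\cite{LS26} & $5/16$ & a potential with random agent weights\\
\hline
This paper & $3/13$ & Nash welfare\\
\hline
\end{tabular}
\caption{Some $\MMS$ guarantees for any number of $\XOS$ agents.}
\label{tab}
\end{table}

Each of the previous proofs in the table maximizes an objective designed for the purpose. We show that for $3/13$ no such design is needed. Once the large items are gone, one can maximize the \emph{Nash welfare}, the product of the agents' values.

\subsection{Our Results and Techniques}

We reprove the deterministic and the randomized guarantee of~\cite{AMSS23} for all $\XOS$ instances. Our algorithms differ from theirs and, like theirs, are not claimed to run in polynomial time.

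\subsection*{Deterministic Allocations}

\begin{restatable}{theorem}{Main}\label{thm:main}
Every instance with $\XOS$ valuations has a $3/13$-$\MMS$ allocation.
\end{restatable}

After the usual removal of large items, this is the case $\delta=3/13$ of the next theorem, which we have not seen stated before.

\begin{restatable}{theorem}{Nash}\label{thm:nash}
Consider an instance with $\XOS$ valuations in which all maximin-shares are positive, and let $0\le\delta\le1$. If no item is worth more than $\delta\cdot\MMS_i$ to agent $i$, then every allocation of maximum Nash welfare gives her value at least $\frac{1-\delta^2}{4}\cdot\MMS_i$.
\end{restatable}

The idea is as follows. Price each item by the fraction of its owner's value that it provides. Taking away a set of price $x$ leaves at least a fraction $1-x$ of the owners' product. The prices add up to $n$, so one of the $n$ maximin bundles of agent $i$ costs at most $1$. Cut this bundle roughly in half. For some $x$ near $1/2$, one of the two parts is worth at least $x\cdot\MMS_i$ and costs at most $x$. Giving it to agent $i$ cannot raise the product, so she already has $x(1-x)\cdot\MMS_i$.

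The function $x(1-x)$ is flat at $1/2$, so an uneven cut causes only a second-order loss. The analysis of capped welfare in~\cite{GHS22} has a first-order loss and gives $(1-\delta)/4$; see~\cite[Section~3]{FR26}. To reach $3/13$, Akrami et al.\ therefore also remove pairs and triples of items. These steps can lower the remaining shares, so they classify the maximin bundles by the number of items lost and estimate three classes separately. None of this is needed here.

The simplest earlier proof that we know of, and the closest to ours, is due to Feige and Rashkovits~\cite{FR26}. They define the margin of an agent as the least price of a set whose removal puts her below the target, and they maximize the total margin jointly over allocations and prices. Their main case chooses a lightest subset holding at least half the weight of a bundle, bounds the margins of this subset and its complement together, and reprices both. Our proof has no margins, no optimization over prices and no extremal subset. We read the prices off the optimum and cut the bundle in an arbitrary order. Their theorem is stronger: it gives $1/4$ of the anyprice share for arbitrary entitlements, and it treats large items inside the argument rather than by a reduction.

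Several of our ingredients are inherited. Averaging over the maximin bundles and cutting a bundle in two go back to~\cite{GHS22}. Prices under which each agent's bundle costs her budget are those of Eisenberg and Gale~\cite{EG59}, and similar prices appear in~\cite{FR26}. A preliminary estimate of the margin in~\cite{FR26}, noted there to be too weak for $1/4$, leads to the same trade-off $x(1-x)$. Our observation is that Nash welfare enforces this trade-off by itself, without reference to a target (Lemma~\ref{lem:price}).

\subsection*{Randomized Allocations}

If every item is replaced by two half-items, bundles can be cut exactly in half, and the same lemma gives $1/4$. Rounding as in~\cite{AMSS23} then yields the other guarantee of that paper.

\begin{restatable}{theorem}{Both}\label{thm:both}
Every instance with $\XOS$ valuations has a randomized allocation that is $1/4$-$\MMS$ ex-ante and $1/8$-$\MMS$ ex-post.
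\end{restatable}

\subsection{Further Related Work}

\paragraph*{Maximin-share beyond additive valuations.}
Besides their $5/16$ bound, Li and Sun~\cite{LS26} prove a $1/4$ bound for a class that contains $\XOS$. For this they cut bundles in two and use a specially chosen function of the bundle values that vanishes below the target. Feige and Grinberg~\cite{FG26} exceed $1/4$ for sufficiently many $\XOS$ agents. Constant factors for subadditive valuations were obtained by Feige and Fine~\cite{FF26} and by Neogi, Pashkovich and Swamy~\cite{NPS26}.

\paragraph*{Fairness of Nash welfare.}
Caragiannis et al.~\cite{CKM19} derive fairness properties of maximum Nash welfare allocations by transferring items between agents. They show that for additive valuations the worst-case $\MMS$ guarantee of these allocations is $\Theta(1/\sqrt n)$. Hence some restriction on large items is necessary in Theorem~\ref{thm:nash}. A factor $1/4$ for Nash welfare also appears in the work of Wu, Li and Gan~\cite{WLG21} on envy under budget constraints.

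\paragraph*{Best-of-both-worlds fairness.}
Feige~\cite{Fei26} shows how to add ex-ante guarantees to ex-post $\MMS$ guarantees for subadditive and $\XOS$ valuations.

\section{Preliminaries}

An instance consists of agents $1,\dots,n$, a finite set $\M$ of items, and valuations $v_i:2^{\M}\to\mathbb R_{\ge0}$. An allocation is a partition $\A=(\A_1,\dots,\A_n)$ of $\M$, and its Nash welfare is $\prod_i v_i(\A_i)$. An \emph{$\MMS$ partition} of agent $i$ is a partition of $\M$ into $n$ bundles, each worth at least $\MMS_i$ to her. We write $v_i(b)$ for $v_i(\{b\})$.

\begin{definition}[$\XOS$]
A valuation $v$ is $\XOS$ if it is the pointwise maximum of finitely many nonnegative additive functions, called its \emph{clauses}. A clause $u$ \emph{supports} a set $S$ if $u(S)=v(S)$.
\end{definition}

Such a valuation is monotone, every set has a supporting clause, and $u\le v$ for every clause $u$. We use the following standard reduction; see, e.g.,~\cite{GHS22}.

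\begin{lemma}\label{lem:remove}
Deleting one agent together with at most one item does not lower the maximin-share of any other agent.
\end{lemma}
\begin{proof}
At least $n-1$ bundles of her $\MMS$ partition lose no item. Keep $n-1$ of them, and add all other surviving items to one of these.
\end{proof}

An agent whose share is zero needs nothing, and by Lemma~\ref{lem:remove} we may delete her. Scaling a valuation affects neither the guarantees nor the maximizers of Nash welfare. We therefore assume that $\MMS_i=1$ for every agent of the input instance. If at some point no agents remain, the leftover items are assigned arbitrarily.

A \emph{randomized allocation} is a probability distribution over allocations. It is $\alpha$-$\MMS$ \emph{ex-ante} if $\mathbb E[v_i(\A_i)]\ge\alpha\cdot\MMS_i$ for all $i$, and $\alpha$-$\MMS$ \emph{ex-post} if each of its outcomes is $\alpha$-$\MMS$.

\section{\texorpdfstring{\boldmath$3/13$-$\MMS$}{3/13-MMS} Allocation}\label{sec:det}

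The algorithm has two steps.
\begin{enumerate}
\item As long as some remaining agent values some remaining item at $3/13$ or more, give her that item and delete both.
\item Allocate the remaining items to the remaining agents so as to maximize their Nash welfare.
\end{enumerate}
The analysis uses one property of the second step.

\begin{lemma}\label{lem:price}
Let $\A$ maximize Nash welfare in an instance with $n$ agents, $\XOS$ valuations and positive maximin-shares. Then there is a nonnegative additive function $p$ with $p(\M)=n$ such that
\[
v_i(\A_i)\ \ge\ \bigl(1-p(S)\bigr)\,v_i(S)
\qquad\text{for every agent $i$ and every $S\subseteq\M$.}
\]
\end{lemma}
\begin{proof}
Each agent has an item of positive value in each of the $n$ bundles of her $\MMS$ partition. So the agents can pick distinct items of positive value one after another, and the maximum Nash welfare is positive.

For each agent $k$, let $u_k$ be a clause of $v_k$ that supports $\A_k$, and set
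\[
p(b)=\frac{u_k(b)}{v_k(\A_k)}\qquad\text{for } b\in\A_k .
\]
Then $p(\A_k)=1$ for every $k$, and so $p(\M)=n$.

Now move all items of $S$ to agent $i$. Her value becomes at least $v_i(S)$. An agent $k\ne i$ keeps value at least $u_k(\A_k\setminus S)=\bigl(1-p(S\cap\A_k)\bigr)v_k(\A_k)$. The Nash welfare does not increase, so after dividing by $\prod_{k\ne i}v_k(\A_k)$ we get
\[
v_i(\A_i)\ \ge\ v_i(S)\prod_{k\ne i}\bigl(1-p(S\cap\A_k)\bigr)\ \ge\ v_i(S)\bigl(1-p(S)\bigr).
\]
The last step uses $\prod_k(1-s_k)\ge1-\sum_k s_k$ for numbers $s_k\in[0,1]$.
\end{proof}

\Nash*
\begin{proof}
Scale so that $\MMS_i=1$, and let $\A$ and $p$ be as in Lemma~\ref{lem:price}. Since $p(\M)=n$, some bundle $B$ of an $\MMS$ partition of agent $i$ has $p(B)\le1$. Dividing a clause that supports $B$ by $v_i(B)\ge1$ gives an additive function $w\le v_i$ with $w(B)=1$.

Collect items of $B$ into a set $X$, in any order, and stop as soon as $w(X)\ge(1-\delta)/2$. Put $x=w(X)$ and $Y=B\setminus X$, so that $v_i(X)\ge x$ and $v_i(Y)\ge1-x$. Every item $b$ has $w(b)\le\delta$, and hence $|x-1/2|\le\delta/2$.

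As $p(X)+p(Y)\le1$, we have $p(X)\le x$ or $p(Y)\le1-x$. Lemma~\ref{lem:price}, with $S=X$ or $S=Y$ respectively, gives
\[
v_i(\A_i)\ \ge\ x(1-x)\ =\ \frac14-\Bigl(x-\frac12\Bigr)^2\ \ge\ \frac{1-\delta^2}{4}.\qedhere
\]
\end{proof}

\Main*
\begin{proof}
The agents deleted in Step~(i) receive at least $3/13$. In the remaining instance, every agent has maximin-share at least $1$ by Lemma~\ref{lem:remove} and values every item below $3/13$. By Theorem~\ref{thm:nash} with $\delta=3/13$, Step~(ii) gives her at least
\[
\frac14\Bigl(1-\frac{9}{169}\Bigr)=\frac{40}{169}>\frac{3}{13}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem}
With threshold $6/25=0.24$ in Step~(i), the algorithm returns a $6/25$-$\MMS$ allocation. To see this, collect the items of $B$ in order of decreasing $w$ and stop as soon as $w(X)\ge2/5$. If $|X|\le2$, then $x<12/25$. Otherwise the first two items together weigh less than $2/5$, so the last item of $X$ weighs less than $1/5$. In both cases $2/5\le x\le3/5$, and thus $x(1-x)\ge6/25$.
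\end{remark}

\section{Ex-ante and Ex-post Guarantees}

We now apply Lemma~\ref{lem:price} to half-items. The use of half-items and the rounding by consecutive pairs are from~\cite{AMSS23}. We phrase the rounding as a two-coloring.

\Both*
\begin{proof}
Run Step~(i) with threshold $1/4$. The agents it deletes receive at least $1/4$ in every outcome. Let $n$ be the number of remaining agents. By Lemma~\ref{lem:remove}, each of them has $n$ disjoint bundles of value at least $1$ among the remaining items, and she values each of these items below $1/4$.

Replace every remaining item $b$ by two copies, and let every clause $u$ give each copy the value $u(b)/2$. In this new $\XOS$ instance, each agent has $2n$ disjoint sets of value at least $1/2$: the first copies and the second copies of each of her $n$ bundles. Let $\A$ maximize Nash welfare in the new instance, and take $p$ from Lemma~\ref{lem:price}. One of the $2n$ sets of agent $i$ has price at most $1/2$, so $\A_i$ is worth at least $\frac12\cdot\frac12=\frac14$ to her.

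Let $u_i$ be a clause of $v_i$ whose halved version supports $\A_i$. List the copies in $\A_i$ as $c_1,\dots,c_t$ so that the $u_i$-values $a_1,\dots,a_t$ of their original items are nonincreasing. Then $\sum_j a_j\ge1/2$ and $a_1<1/4$. Join $c_1$ to $c_2$, join $c_3$ to $c_4$, and so on. Do this for every agent, and also join the two copies of every item. The resulting graph is a union of two matchings, so it has a proper coloring in red and blue. Choose a color by a fair coin, and give each item to the owner of its copy of that color.

Let $r$ and $s$ be the $u_i$-values of the bundles that agent $i$ receives in the two outcomes. They are the sums of the $a_j$ over her red copies and over her blue copies. With $a_{t+1}=0$, we have
\[
r+s=\sum_j a_j\ge\frac12,
\qquad
|r-s|\le(a_1-a_2)+(a_3-a_4)+\cdots\le a_1<\frac14 .
\]
Hence $(r+s)/2\ge1/4$ and $\min(r,s)>1/8$. Both guarantees follow because $v_i\ge u_i$.
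\end{proof}

\section{Future Directions}

We have shown that Nash welfare, applied after large items are removed, suffices for the guarantees of~\cite{AMSS23}. By Remark~\ref{rem}, the two-step algorithm achieves at least $6/25$. We have not determined its exact ratio.

\begin{question}
What is the best $\MMS$ guarantee of the algorithm of Section~\ref{sec:det} for $\XOS$ valuations, over all thresholds in Step~(i)?
\end{question}

The prices in Lemma~\ref{lem:price} come from supporting clauses, which subadditive valuations need not have.

\begin{question}
Does the same algorithm, with a suitable threshold, guarantee a constant fraction of the maximin-share for subadditive valuations?
\end{question}

\end{document}
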